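# Optimal Rates in Multiple Testing with Arbitrary Structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Knowledge about where signals may lie is routinely used in multiple testing, but the best attainable error rates are known only for special patterns. We determine the optimal rate of the combined risk FDR + FNR in the generalized Gaussian sequence model when the set of signals belongs to an *arbitrary* family of subsets. Up to an arbitrarily small change in signal strength, the minimax risk over all procedures is obtained by maximizing a combinatorial function of the family along the ROC curve of a single observation. This function is the value of a linear program that does not involve the noise. The same formula gives the Bayes Hamming risk of every prior. We also find the exact cost, in the exponent, of controlling the FDR when both the structure and the null distribution may be misspecified. A structured Barber–Candès procedure attains the resulting rate.

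## 1 Introduction

Since Benjamini and Hochberg [6] introduced the false discovery rate (FDR), much effort has gone into procedures that exploit prior knowledge. Signals may come in groups, respect a hierarchy, or form a pattern in a network. Each kind of knowledge can be described by a family $\mathcal C$ of subsets of $[n]$ that contains the unknown set of signals. This paper asks how much such knowledge is worth.

Without structure, the limits are understood. Suppose that $n^{1-\beta}$ out of $n$ observations are shifted by $(\gamma r\log n)^{1/\gamma}$, and that the noise has tails of order $\exp(-|x|^\gamma/\gamma)$. Measure risk by the sum of the FDR and the false non-discovery rate (FNR). For $\beta<r<1$, Rabinovich, Ramdas, Jordan and Wainwright [23] showed that the best threshold-based procedures have risk of order $n^{-\kappa_*}$, where $\kappa_*=\kappa_*(\beta,r)$ solves
$$\kappa=D_\gamma(\beta+\kappa,r),\qquad D_\gamma(u,v):=|u^{1/\gamma}-v^{1/\gamma}|^\gamma. \tag{1}$$
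They asked for an extension to structured settings, and for a general lower bound technique that isolates what makes a problem hard.

Structure changes the nature of the question. Good procedures pool evidence across hypotheses, so they need not be threshold-based. Their typical mistakes may involve a few indices or polynomially many at once. Is there nevertheless one property of $\mathcal C$ that determines the rate? Can that rate be attained by a procedure that remains valid if the structure is wrong?

We answer both questions. To each family we attach an *ambiguity function* $K(a,b)$, defined without reference to the noise. When the sets in $\mathcal C$ have about $s$ elements, our main theorem says that
$$\text{minimax risk}\;\approx\;\frac1s\,\max_{2^{-\gamma}r\le b\le r}K\big(D_\gamma(b,r),\,b\big), \tag{2}$$
up to constant factors and an arbitrarily small change in $r$. The numbers $b$ and $D_\gamma(b,r)$ are the two error exponents of a fixed threshold applied to one observation. Thus the noise enters only through its ROC curve, and the structure only through $K$. In the setting of (1), $K(a,b)$ is of order $\min\{sn^{-a},n^{1-b}\}$, and balancing the two terms gives the fixed-point equation.

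The main point of the proof is that a *single* threshold suffices in (2). A mistake could combine observations of many different magnitudes, interacting through the constraints of $\mathcal C$. We decompose a posterior mistake into layers and prove a dichotomy. Either the problem stays equally hard at a strictly larger signal strength, or one layer already accounts for a constant fraction of the risk.

### 1.1 Related work

Arias-Castro and Chen [4] found the unstructured consistency boundary $r=\beta$. Abraham, Castillo and Roquain [1] sharpened it and obtained the rate (1) for unrestricted procedures. Butucea et al. [8] treated Hamming loss, and Nie and Wu [21] found the limiting tradeoff in the two-group model. The framework of Rabinovich, Jordan and Wainwright [22] covers many observation models, but concerns thresholding procedures. Many methods use structure while controlling the FDR [17, 18, 19, 24]. Our results provide a benchmark for them.

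For general families in Gaussian noise, Addario-Berry et al. [2] studied detection, and Krishnamurthy [14] studied exact recovery up to constant factors in signal strength. The closest general result is due to Lee, Pernice, Rajaraman and Zadik [16]. They observe the union of a planted set and a Bernoulli random set. For an arbitrary family, they use fractional expectation thresholds to locate, up to a constant factor, the noise density at which the normalized minimax error crosses each fixed level. That regime is analogous to the endpoint $a=0$ of our formula. Hou and Liu [12] obtained sharp thresholds for almost exact recovery of weighted graphs under a sparsity condition, and Huleihel [13] studied recovery of general planted subgraphs in Erdős–Rényi noise. These works locate thresholds. Rates of decay beyond the threshold have been computed for particular families, notably bipartite matchings by Dai, Cullina and Kiyavash [9]. We know of no earlier determination of the rate for arbitrary families.

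Our tools have several sources. Spread measures come from [25, 3, 10]. Lemma 4 adapts the planting argument of Mossel, Niles-Weed, Sun and Zadik [20]. Lemma 3 is an entropy version of density-restoring partitions [11] and spread approximations [15], and its repeated use resembles the onion decomposition in [16]. The symmetry between the truth and a posterior sample is the Nishimori identity. Our penalty comes from the usual duality for average-reward control. The use of signs to certify discoveries follows [5, 4, 17].

Section 2 sets up the problem and Section 3 states the results. Section 4 contains the main proofs, and Section 5 lists open questions. The appendices prove four lemmas and work out the examples.

## 2 Problem formulation

### 2.1 Multiple testing with structure

We observe $X_j=\theta_j+Z_j$ for $j\in[n]$. The signals are $S=\{j:\theta_j\neq0\}$. A procedure, possibly randomized, returns a set of discoveries $\mathcal I\subseteq[n]$. Its error proportions are
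$$\mathrm{FDP}=\frac{|\mathcal I\setminus S|}{|\mathcal I|\vee1},\qquad \mathrm{FNP}=\frac{|S\setminus\mathcal I|}{|S|},$$
and their expectations are the FDR and FNR.

A *structure* is any nonempty family $\mathcal C$ of subsets of $[n]$ whose sizes lie in $[s,2s]$, for some integer $s\ge1$. We make no other assumption on $\mathcal C$.

### 2.2 Generalized Gaussian model

Fix $\gamma>1$. The $Z_j$ are independent with density $f(z)\propto e^{-|z|^\gamma/\gamma}$ and survival function $\Psi$. The variable $|Z_j|^\gamma/\gamma$ has a Gamma law of shape $1/\gamma$, so it is stochastically smaller than a standard exponential. We specify the density because tail bounds alone cannot limit all procedures: lattice-valued noise may reveal a shift exactly.

For $r>0$, put $\mu=(\gamma r\log n)^{1/\gamma}$. Let $\Theta(r)$ consist of the vectors $\theta$ whose support lies in $\mathcal C$ and whose nonzero entries are at least $\mu$. The minimax risk is
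$$\mathcal R^*(r):=\inf_{\mathcal I}\sup_{\theta\in\Theta(r)}\{\mathrm{FDR}+\mathrm{FNR}\},$$
where the infimum is over all procedures.

We also consider an arbitrary prior $\pi$ on the subsets of $[n]$. Its Bayes Hamming risk is
$$B_\pi(r):=\inf_{\hat S}\mathbb E|\hat S\triangle S|,\qquad S\sim\pi,\quad X=\mu\mathbf 1_S+Z.$$

### 2.3 The ambiguity function

A random set $A$ is *$p$-spread given $Y$* if
$$\mathbb P(A\supseteq U\mid Y)\le p^{|U|}\qquad\text{for every }U\subseteq[n].$$
This property passes to random subsets of $A$. It also survives replacing $Y$ by a function of $Y$.

**Definition.** For $a,b\ge0$, an *$(a,b)$-pair* is a pair $(S,T)$ of random subsets of $[n]$ such that
$$S\triangle T\ \text{ is $n^{-a}$-spread given $S$, and $n^{-b}$-spread given $T$.}$$
The *ambiguity function* $K(a,b)$ is the maximum of $\mathbb E|S\triangle T|$ over all $(a,b)$-pairs with $S\in\mathcal C$ almost surely. The set $T$ need not lie in $\mathcal C$. We put
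$$K^*(r):=\sup_{2^{-\gamma}r\le b\le r}K\big(D_\gamma(b,r),b\big).$$
Requiring $S\sim\pi$ instead defines $K_\pi$ and $K^*_\pi$.

The constraints are linear in the law of $(S,T)$, so $K(a,b)$ is the value of a linear program. As an illustration, let $T$ be obtained by deleting some signals from $S$. The first condition says that there are enough ways to delete for the noise to weaken one such set. The second says that there are enough ways to complete $T$ for the nulls to imitate what was deleted.

Since $K_\pi$ is nonincreasing in each argument,
$$K_\pi(a,b)\le K_\pi^*(r)\quad\text{whenever}\quad b\ge2^{-\gamma}r\ \text{ and }\ a^{1/\gamma}+b^{1/\gamma}\ge r^{1/\gamma}. \tag{3}$$
If $S\in\mathcal C$, taking singletons for $U$ gives $\mathbb E|S\setminus T|\le2sn^{-a}$ and $\mathbb E|T\setminus S|\le n^{-b}\mathbb E|T|$. Hence, when $a\le b$ and $n^{-b}\le1/2$,
$$\mathbb E|T|\le4s,\qquad\mathbb E|T\setminus S|\le4sn^{-b},\qquad K(a,b)\le6sn^{-a}. \tag{4}$$

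### 2.4 A structured Barber–Candès procedure

Call a procedure *distribution-free at level $q$* if its FDR is at most $q$ whenever the $X_j$ are independent and the null observations are symmetric about zero. Here the set of non-nulls and their distributions are arbitrary.

Let $g(y):=|y|^\gamma-|1-y|^\gamma$. Given a penalty $\mathrm{pen}:\mathcal C\to\mathbb R$, define
$$\hat S\in\arg\max_{U\in\mathcal C}\Big\{\sum_{j\in U}g\Big(\frac{|X_j|}{\mu}\wedge1\Big)-\mathrm{pen}(U)\Big\}, \tag{5}$$
with ties broken by a fixed order. Let $N_+$ and $N_-$ count the positive and negative observations in $\hat S$. The *structured BC procedure* at level $q\in(0,1)$ returns
$$\mathcal I=\begin{cases}\{j\in\hat S:X_j>0\}&\text{if }1+N_-\le qN_+,\\ \emptyset&\text{otherwise.}\end{cases}$$

## 3 Main results

### 3.1 The optimal rate for any structure

**Theorem 1.** *Fix $\gamma>1$, $\alpha>0$ and $0<r_-<r<r_+$. There are constants $C$ and $n_0$, depending only on these numbers, such that the following hold for all $n\ge n_0$.*

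*(a) For every structure $\mathcal C$,*
$$C^{-1}K^*(r_+)-n^{-\alpha}\;\le\;s\,\mathcal R^*(r)\;\le\;C\{K^*(r_-)+n^{-\alpha}\}.$$

*(b) For every prior $\pi$ on the subsets of $[n]$,*
$$C^{-1}K_\pi^*(r_+)-n^{-\alpha}\;\le\;B_\pi(r)\;\le\;C\{K_\pi^*(r_-)+n^{-\alpha}\}.$$

To prove a lower bound for all procedures, it therefore suffices to exhibit one pair $(S,T)$ and check two counting inequalities. The upper bound says that this method is complete: no structure is hard for any other reason. Part (b) covers soft prior knowledge, such as unequal prior probabilities or a Markov random field.

Because the constants do not depend on $\mathcal C$, the theorem applies to any sequence of structures.

**Corollary 1.** *Consider a sequence of structures indexed by $n$.*

*(a) Suppose that $K^*(\rho)/s=n^{-\kappa(\rho)+o(1)}$ for all $\rho$ near $r$, with $\kappa$ finite and continuous at $r$. Then $\mathcal R^*(r)=n^{-\kappa(r)+o(1)}$.*

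*(b) Let $\beta_*:=\sup\{b>0:\limsup_nK(0,b)/s>0\}$, with $\sup\emptyset=0$. Then $\mathcal R^*(r)\to0$ if $r>\beta_*$, and $\mathcal R^*(r)\not\to0$ if $r<\beta_*$.*

The number $\beta_*$ is an effective sparsity. It was noted in [23] that the unstructured consistency boundary does not depend on $\gamma$, although the rate does. Part (b) shows that the boundary is free of $\gamma$ for every structure.

### 3.2 Rates for some specific structures

The formula can be evaluated by counting. In the next result, $d$ is a fixed positive integer and $N\to\infty$.

**Corollary 2.**

*(a) (Groups.) Split $n=dN$ hypotheses into $N$ groups of size $d$. Let $\mathcal C$ consist of the unions of $\lceil N^{1-\beta}\rceil$ groups, where $0<\beta<1$. If $dr>\beta$ and $\kappa_*(\beta,dr)<1-\beta$, then*
$$\mathcal R^*(r)=n^{-\kappa_*(\beta,dr)+o(1)}.$$

*(b) (Hierarchies.) Let the hypotheses be the nodes of the complete $N$-ary tree of depth $d$. Let $\mathcal C$ consist of the subtrees that contain the root and have $\lceil n^{1-\beta}\rceil$ nodes, where $1/d<\beta<1$. If $r>1/d$ and $\kappa_*(1/d,r)<1-\beta$, then*
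$$\mathcal R^*(r)=n^{-\kappa_*(1/d,r)+o(1)}.$$

*(c) (Matchings.) Let $\gamma=2$ and $d\ge2$. Let the hypotheses be the cells of $[N]^d$, and let $\mathcal C$ consist of the sets of $N$ cells no two of which agree in any coordinate. Then $\mathcal R^*(r)=N^{-\kappa+o(1)}$, where*
$$\kappa=\begin{cases}\frac1d\big(\sqrt r-\sqrt{(d-1)(1-r)}\big)^2&\text{if }1-\frac1d<r<1,\\ dr-1&\text{if }r>1.\end{cases}$$

Part (a) with $d=1$ is the exponent (1), and part (c) with $d=2$ agrees with [9]. The examples show three different effects of structure. Grouping multiplies the signal strength, while a hierarchy changes the sparsity. For matchings, the exponent jumps from $1/d$ to $d-1$ at $r=1$, so the exponent need not be continuous.

### 3.3 Distribution-free procedures

A minimax procedure may lose FDR control when the structure is wrong. Our second theorem determines the cost of protection against this, and against an unknown symmetric null.

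**Theorem 2.** *Fix $\gamma>1$ and $0<r_-<r$. There are constants $C$ and $n_0$, depending only on these numbers, such that the following hold for every $n\ge n_0$ and every structure.*

*(a) The structured BC procedure is distribution-free at level $q$ for any penalty. There is a penalty for which*
$$\sup_{\theta\in\Theta(r)}\mathrm{FNR}\le C\Big\{\frac{K^*(r_-)}s+n^{-r}\Big\}\quad\text{whenever}\quad q\ge C\Big\{\frac{K^*(r_-)}s+n^{-r}+\frac{\log n}s\Big\}.$$

*(b) Every procedure that is distribution-free at level $q$ satisfies*
$$q+\sup_{\theta\in\Theta(r)}\mathrm{FNR}\ \ge\ \max\Big\{\mathcal R^*(r),\ \Psi(\mu),\ \frac1{4s}\Big\}.$$

Note that $\Psi(\mu)=n^{-r+o(1)}$. In the setting of Corollary 1(a), with $s=n^{\sigma+o(1)}$, the best possible exponent for the guaranteed level plus the FNR is therefore
$$\min\{\kappa(r),\ r,\ \sigma\}.$$
Distribution-free validity costs nothing in the exponent exactly when $\kappa(r)\le\min\{r,\sigma\}$.

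One can also hedge among $J$ candidate structures or signal strengths. Run each procedure at level $q/J$ and take the union of the discoveries. The FDP of a union is at most the sum of the FDPs, and its FNP is at most the smallest FNP. The exponent is unchanged when $J=n^{o(1)}$.

## 4 Proofs

Throughout, $n$ is sufficiently large. Constants $C$ and terms $o(1)$ may depend on $\gamma$, $\alpha$ and the fixed signal levels, but never on $\mathcal C$, $\pi$ or $\theta$. Logarithms are natural, and $H$ denotes Shannon entropy.

### 4.1 Auxiliary lemmas

The following lemmas are proved in Appendix A. The first concerns
$$\Gamma(x):=1+g(x^{1/\gamma}),\qquad x\ge0,$$
which equals $2\sqrt x$ in the Gaussian case.

**Lemma 1.** *The function $\Gamma$ is continuous, increasing and strictly concave, with $\Gamma(0)=0$. In particular, it is subadditive. Moreover:*

*(a) If $x^{1/\gamma}+(x')^{1/\gamma}\ge1$, then $\Gamma(x)+\Gamma(x')\ge2$.*

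*(b) There is $c_\gamma>0$ such that $\Gamma(\lambda x)\ge\lambda^{c_\gamma}\Gamma(x)$ for all $\lambda\ge1$ and $x\ge0$.*

*(c) For each $\epsilon>0$, there is $c(\epsilon)>0$ such that, for $x\in[0,1]$ and $w\in(0,1]$,*
$$\Gamma(x)\le\Gamma(w)+\Gamma'(w)(x-w)-c(\epsilon)\mathbf 1\{|x-w|>\epsilon\}.$$

In the next two lemmas, $A$ is a random subset of $[n]$ and $Y$ takes finitely many values.

**Lemma 2.**

*(a) $H(A)\le(\alpha+3)(\log n)\max\{\mathbb E|A|,n^{-\alpha-1}\}$.*

*(b) If $A$ is $e^{-t}$-spread given $Y$, then $H(A\mid Y)\ge t\,\mathbb E|A|$.*

*(c) If the noise $Z$ is independent of $Y$, then for $0<\omega<1$,*
$$\omega\,\mathbb E\sum_{j\in A}\frac{|Z_j|^\gamma}\gamma\le H(A\mid Y)+\mathbb E|A|\log\frac1{1-\omega}.$$

**Lemma 3 (Splitting).** *For each $t>0$, there is a subset $A^\circ\subseteq A$, determined by $(Y,A)$, such that $H(A^\circ\mid Y)\le t\,\mathbb E|A^\circ|$ and $A\setminus A^\circ$ is $e^{1-t}$-spread given $(Y,A^\circ)$.*

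**Lemma 4 (Coupling).** *Let $S,M_1,\dots,M_m$ be random subsets of $[n]$, let $u_1,\dots,u_m\ge0$, and let $\sqrt L>1+\log m$. Suppose that each $M_i$ is $e^{1-u_iL}$-spread given $(S,M_1,\dots,M_{i-1})$. Then these sets can be coupled with a vector $\xi$ of i.i.d. standard exponentials, independent of $S$, so that for each $i$,*
$$\mathbb E\big|\{j\in M_i:\xi_j<u_iL-\sqrt L\}\big|\le\frac{\mathbb E|M_i|}{\sqrt L-1-\log m}.$$

For the remaining indices $j\in M_i$, subadditivity gives
$$\Gamma(\xi_j/L)\ge\Gamma(u_i)-\Gamma(L^{-1/2}). \tag{6}$$

### 4.2 Proof of Theorem 1

An *exchange* for $\pi$ is a triple $(S,S',\xi)$ in which $S$ and $S'$ both have law $\pi$, and $\xi$ is a vector of i.i.d. standard exponentials independent of $S$. The set $S'$ may depend on $\xi$. Define
$$V_\pi(\rho):=\sup_{\text{exchanges}}\ \mathbb E\sum_{j\in S\triangle S'}\Big\{\Gamma\Big(\frac{\xi_j}{\rho\log n}\Big)-1\Big\}\ \ge0. \tag{7}$$
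This measures how much likelihood a competitor can gain on the truth while having the same distribution. Four propositions link it to the quantities in the theorem.

**Proposition 1.** *For fixed $0<\rho<\rho'$, we have $V_\pi(\rho')\le C\{B_\pi(\rho)+n^{-\alpha}\}$.*

**Proposition 2.** *For fixed $0<\rho<\rho'$, we have $K_\pi^*(\rho')\le CV_\pi(\rho)$.*

**Proposition 3.** *Given $0<r_-<r$ and $\alpha>0$, there is $\lambda>1$ such that, for each fixed $\rho\ge r$,*
$$B_\pi(\rho)\le C\{K_\pi^*(r_-)+V_\pi(\lambda^2\rho)+n^{-\alpha}\}.$$

**Proposition 4.** *Fix $0<r'<r$, and put $v:=\sup_\pi V_\pi(r')+n^{-\alpha}$, with the supremum over priors on $\mathcal C$. There is a penalty such that, for every $\theta\in\Theta(r)$, the error $\Delta:=|\hat S\triangle S|$ of the estimator (5) satisfies*
$$\mathbb E\Delta\le Cv,\qquad\mathbb P(\Delta\ge t)\le2e^{-t/C}\quad\text{for all }t\ge Cv.$$

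**Part (b).** Choose $r<\rho<r_+$. Propositions 2 and 1 give
$$K_\pi^*(r_+)\le CV_\pi(\rho)\le C\{B_\pi(r)+n^{-\alpha}\},$$
which is the lower bound. For the upper bound, Propositions 3 and 1 give, for each fixed $\rho\ge r$,
$$B_\pi(\rho)\le C\{K_\pi^*(r_-)+B_\pi(\lambda\rho)+n^{-\alpha}\}.$$
Apply this at $\rho=r,\lambda r,\lambda^2r,\dots$. After a bounded number of steps, the level exceeds $2^\gamma(\alpha+1)$. At such a level $\rho$, thresholding at half the mean shift gives $B_\pi(\rho)\le n^{1-\rho/2^\gamma}\le n^{-\alpha}$. This proves the upper bound.

**Part (a).** Given a procedure $\mathcal I$, write $\ell=\mathrm{FDP}+\mathrm{FNP}$. Let $\tilde S$ be a member of $\mathcal C$ closest to $\mathcal I$ in Hamming distance. If $\ell\le1/2$, then $|\mathcal I|\le4s$, and
$$|\tilde S\triangle S|\le2|\mathcal I\triangle S|\le8s\ell.$$
If $\ell>1/2$, then $|\tilde S\triangle S|\le4s\le8s\ell$ as well. Thus $B_\pi(r)\le8s\mathcal R^*(r)$ for every prior on $\mathcal C$. The lower bound follows from part (b), since $K^*=\sup_\pi K_\pi^*$.

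Conversely, $\ell\le3|\mathcal I\triangle S|/s$. Indeed, if at most half the signals are missed, then $|\mathcal I|\ge s/2$. Otherwise, $\mathrm{FDP}\le1\le2|S\setminus\mathcal I|/s$. Now choose $r_-<r_1<r'<r$. Proposition 1 and part (b) at level $r_1$ show that
$$v\le C\Big\{\sup_\pi B_\pi(r_1)+n^{-\alpha}\Big\}\le C\{K^*(r_-)+n^{-\alpha}\}. \tag{8}$$
Proposition 4, with $\mathcal I=\hat S$, completes the proof. ∎

### 4.3 Proof of Proposition 1

Put $L=\rho\log n$, $L'=\rho'\log n$ and $\mu=(\gamma L)^{1/\gamma}$. We turn an exchange $(S,S',\xi)$ into data.

If $\xi_j\ge\log2$, let $\tilde Z_j=\Psi^{-1}(e^{-\xi_j})$. Otherwise, draw $\tilde Z_j$ independently from $f$ conditioned to be negative. Set $Z_j=-\tilde Z_j$ for $j\in S$, and $Z_j=\tilde Z_j$ for $j\notin S$. Then $Z$ has i.i.d. coordinates with density $f$ and is independent of $S$. For $X=\mu\mathbf 1_S+Z$, the log-likelihood ratio is
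$$\Lambda:=\log\frac{p(X\mid S')}{p(X\mid S)}=L\sum_{j\in S\triangle S'}g(\tilde Z_j/\mu).$$

Fix $\omega\in(\rho/\rho',1)$. For $z\ge0$, we have $\Psi(z)\ge f(z+1)\ge C^{-1}e^{-z^\gamma/(\gamma\omega)}$. Hence $(\tilde Z_j/\mu)^\gamma\ge(\omega\xi_j-C)/L$ when $\xi_j\ge\log2$. When $\xi_j<\log2$, we have $\Gamma(\omega\xi_j/L)=o(1)$, and the conditional mean of $g(\tilde Z_j/\mu)$ tends to $-1$ by dominated convergence. In both cases, Lemma 1 gives
$$\mathbb E[g(\tilde Z_j/\mu)\mid S,S',\xi]\ge\Gamma(\omega\xi_j/L)-1-o(1)\ge\lambda_0\{\Gamma(\xi_j/L')-1\},$$
where $\lambda_0=(\omega\rho'/\rho)^{c_\gamma}>1$.

Let $\pi(\cdot\mid X)$ be the posterior. Since $S$ and $S'$ have the same law, $\mathbb E\log\pi(S')=\mathbb E\log\pi(S)$. Therefore
$$\mathbb E\Lambda=\mathbb E\log\frac{\pi(S'\mid X)}{\pi(S\mid X)}\le H(S\mid X).$$
Taking the supremum over exchanges yields $LV_\pi(\rho')\le H(S\mid X)$. Finally, $H(S\mid X)\le H(S\triangle\hat S_\pi)$ for a nonrandomized Bayes estimator $\hat S_\pi$. Lemma 2(a) gives the result. ∎

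### 4.4 Proof of Proposition 2

Let $(S,T)$ be an $(a,b)$-pair with $S\sim\pi$, where $2^{-\gamma}\rho'\le b\le\rho'$ and $a=D_\gamma(b,\rho')$. Let $S'$ be a conditionally independent copy of $S$ given $T$. Put
$$M_1=S\triangle T,\qquad M_2=S'\triangle T,\qquad k=\mathbb E|M_1|=\mathbb E|M_2|.$$
The set $M_1$ is $n^{-a}$-spread given $S$, and $M_2$ is $n^{-b}$-spread given $(S,M_1)$. In particular, $\mathbb E|M_1\cap M_2|\le n^{-b}k$.

Apply Lemma 4 with $L=\rho\log n$, $u_1=a/\rho$ and $u_2=b/\rho$. Since $S\triangle S'=M_1\triangle M_2$, inequality (6) and Lemma 1(a,b) give
$$\mathbb E\sum_{j\in S\triangle S'}\Gamma(\xi_j/L)\ge\{\Gamma(a/\rho)+\Gamma(b/\rho)-o(1)\}k\ge\{2(\rho'/\rho)^{c_\gamma}-o(1)\}k.$$
Subtracting $\mathbb E|S\triangle S'|\le2k$ shows that $V_\pi(\rho)\ge k/C$, uniformly in $b$. ∎

### 4.5 Proof of Proposition 3

We first choose constants, none of which depends on $\rho$ or $n$. Define $\epsilon>0$ by
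$$1-2(6\epsilon)^{1/\gamma}=(r_-/r)^{1/\gamma}, \tag{9}$$
so that $6\epsilon<2^{-\gamma}$. Set
$$C_0=\frac{\alpha+3}r,\quad\vartheta=\min\Big\{\frac12,\frac\epsilon{2C_0}\Big\},\quad J=\Big\lceil\frac1\epsilon\Big\rceil+2,\quad\chi=\frac{\vartheta^{J+1}}4,\quad\tau=\frac{c(\epsilon)\chi}2.$$
Choose an integer $m\ge2/\epsilon$ with $\Gamma(1/m)\le\tau/2$, and let $\lambda^2=1+\tau/4$.

Put $L=\rho\log n$ and $\mu=(\gamma L)^{1/\gamma}$. We may assume that $B_\pi(\rho)\ge n^{-\alpha}$.

**The posterior mistake.** Draw $S\sim\pi$ and $X=\mu\mathbf 1_S+Z$. Draw $S'$ from the posterior, and put $Z'=X-\mu\mathbf 1_{S'}$. The joint law is invariant under swapping $(S,Z)$ with $(S',Z')$. Let
$$M=S\triangle S',\qquad k=\mathbb E|M|\ge B_\pi(\rho).$$
Define $x_j=(|Z_j|/\mu)^\gamma\wedge1$, and define $x_j'$ from $Z_j'$ in the same way. For $j\in M$, we have $|Z_j-Z_j'|=\mu$, and so
$$x_j^{1/\gamma}+(x_j')^{1/\gamma}\ge1. \tag{10}$$
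Write $\langle h\rangle:=k^{-1}\mathbb E\sum_{j\in M}h_j$. The symmetry, (10) and Lemma 1(a) imply
$$\langle\Gamma(x)\rangle\ge1,\qquad\langle\mathbf 1\{x\ge2^{-\gamma}\}\rangle\ge\tfrac12. \tag{11}$$

**Decomposition into layers.** We partition $M$ into sets $M_1,\dots,M_m$, writing $Y_i=(S,M_1,\dots,M_i)$. For $i<m$, apply Lemma 3 to $M\setminus(M_1\cup\dots\cup M_{i-1})$, given $Y_{i-1}$, with $t=iL/m$. Call the resulting subset $M_i$. Let $M_m$ be what remains. Then
$$M_i\cup\dots\cup M_m\ \text{ is $e^{1-(i-1)L/m}$-spread given $Y_{i-1}$.} \tag{12}$$
Give each $j\in M_i$ the weight $w_j=i/m$.

For $i<m$, let $R_i=M_1\cup\dots\cup M_i$. The chain rule and Lemma 3 give
$$H(R_i\mid S)\le L\,\mathbb E\sum_{j\in R_i}w_j.$$
Apply Lemma 2(c) with $\omega=1-1/L$. Since $x_j\le1$ and $Lx_j\le|Z_j|^\gamma/\gamma$, we obtain
$$\big\langle(x-w)\mathbf 1\{w\le i/m\}\big\rangle\le\frac{1+\log L}L.$$
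This also holds for $i=m$, because $x_j\le1=w_j$ on $M_m$. As $\Gamma'$ is positive and decreasing, summation by parts gives
$$\langle\Gamma'(w)(x-w)\rangle\le\Gamma'(1/m)\frac{1+\log L}L=o(1).$$
Together with Lemma 1(c) and (11), this yields
$$c(\epsilon)\big\langle\mathbf 1\{|x-w|>\epsilon\}\big\rangle\le\langle\Gamma(w)\rangle-1+o(1). \tag{13}$$
The weights describe how large the noise on $M$ can be made by a coupling. By (13), either they improve on the actual noise, or they nearly coincide with it.

**Case 1: $\langle\Gamma(w)\rangle\ge1+\tau$.** By (12), Lemma 4 applies with $u_i=(i-1)/m$. It produces an exchange $(S,S',\xi)$ with
$$\mathbb E\sum_{j\in M}\Gamma(\xi_j/L)\ge k\{\langle\Gamma(w)\rangle-\Gamma(1/m)-o(1)\}\ge k\{1+\tau/2-o(1)\}.$$
Concavity gives $\Gamma(x/\lambda^2)\ge\Gamma(x)/\lambda^2$. Hence
$$V_\pi(\lambda^2\rho)\ge k\Big\{\frac{1+\tau/2-o(1)}{1+\tau/4}-1\Big\}\ge k/C,$$
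as required.

**Case 2: $\langle\Gamma(w)\rangle<1+\tau$.** Now (13) gives $\langle\mathbf 1\{|x-w|>\epsilon\}\rangle\le\chi$. We extract a pair from the highest layers that carry substantial mass.

*Choice of level.* Put $\nu(b)=\langle\mathbf 1\{w>b\}\rangle$ and $b_l=2^{-\gamma}+(l-2)\epsilon$. By (11), $\nu(b_0)\ge1/2-\chi\ge1/4$, whereas $\nu(b_J)=0$. Let $l<J$ be the first index with $\nu(b_{l+1})\le\vartheta\nu(b_l)$, and put $b=b_l$. Then
$$\nu(b)\ge\vartheta^J/4,\qquad\nu(b+\epsilon)\le\vartheta\nu(b),\qquad\chi\le\vartheta\nu(b).$$
Define
$$Q=\{j\in M:w_j>b\},\qquad F=\{j\in Q:x_j>b+2\epsilon\},\qquad G=Q\setminus F,$$
and let $k_1=\mathbb E|Q|=k\nu(b)\ge k/C$. Each $j\in F$ has $w_j>b+\epsilon$ or $|x_j-w_j|>\epsilon$. Thus $\mathbb E|F|\le2\vartheta k_1$. Since $k_1\ge n^{-\alpha}/C$, Lemma 2(a) gives
$$H(F)\le2\vartheta C_0Lk_1\le\epsilon Lk_1.$$

*Conditional entropy.* Write $Q=M_i\cup\dots\cup M_m$, where $i$ is the least index with $i/m>b$. By (12), $Q$ is $e^{-(b-\epsilon)L}$-spread given $Y_{i-1}$. The set
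$$T_0:=S'\triangle G=S\triangle(M_1\cup\dots\cup M_{i-1}\cup F)$$
is determined by $(Y_{i-1},F)$. Lemma 2(b) therefore gives
$$H(G\mid T_0)\ge H(G\mid Y_{i-1},F)\ge H(Q\mid Y_{i-1})-H(F)\ge(b-2\epsilon)Lk_1.$$

*Construction of the pair.* Apply Lemma 3 to $G$, given $T_0$, with $t=(b-3\epsilon)L$. Put
$$A=G\setminus G^\circ,\qquad T=T_0\triangle G^\circ,$$
so that $S'\triangle T=A$. We have
$$H(A)\ge H(G\mid T_0)-H(G^\circ\mid T_0)\ge\epsilon Lk_1.$$
By Lemma 2(a), $\mathbb E|A|\ge\epsilon k_1/C_0\ge k/C$.

Let $\tilde b=b-4\epsilon$. By Lemma 3, the set $A$ is $e^{-\tilde bL}$-spread given $(T_0,G^\circ)$, and hence given $T$.

Let $\tilde a=(1-(b+2\epsilon)^{1/\gamma})_+^\gamma$. By (10), every $j\in A$ has $x_j'\ge\tilde a$. Given $S'$, the events $\{x_j'\ge\tilde a\}$ are independent, each with probability at most $e^{-\tilde aL}$. So $A$ is $e^{-\tilde aL}$-spread given $S'$.

Thus $(S',T)$ is a $(\rho\tilde a,\rho\tilde b)$-pair with $S'\sim\pi$. Subadditivity of $x\mapsto x^{1/\gamma}$ gives
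$$\tilde a^{1/\gamma}+\tilde b^{1/\gamma}\ge1-(6\epsilon)^{1/\gamma},\qquad2\tilde b^{1/\gamma}\ge1-2(6\epsilon)^{1/\gamma}.$$
By (9), (3) and $\rho\ge r$, we conclude that $K_\pi^*(r_-)\ge\mathbb E|A|\ge k/C$. ∎

### 4.6 Proof of Proposition 4

Let $y_j=(|Z_j|/\mu)\wedge1$, $\varphi_j=g(y_j)\in[-1,1]$ and $\delta=1-(r'/r)^{c_\gamma}$. For $S\in\mathcal C$, define
$$\Phi_S:=\max_{U\in\mathcal C}\Big\{\sum_{j\in S\triangle U}(\varphi_j+\delta)+\mathrm{pen}(S)-\mathrm{pen}(U)\Big\}.$$
In (5), a null has score $\varphi_j$. A signal has $(|X_j|/\mu)\wedge1\ge1-y_j$, so its score is at least $g(1-y_j)=-\varphi_j$. Since $\hat S$ scores at least as well as $S$, the term $U=\hat S$ in $\Phi_S$ is at least $\delta\Delta$.

**Choice of penalty.** Consider the joint laws of $(S,S',y)$ on $\mathcal C^2\times[0,1]^n$ under which $y$ has the distribution above and is independent of $S$. They form a convex, weakly compact set. The payoff
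$$\mathbb E\Big[\sum_{j\in S\triangle S'}(\varphi_j+\delta)+\mathrm{pen}(S)-\mathrm{pen}(S')\Big]$$
is continuous and affine in the law and in the penalty. Its supremum over laws is $\max_S\mathbb E\Phi_S$. Its infimum over penalties is $-\infty$ unless $S$ and $S'$ have the same distribution. The minimax theorem gives
$$\inf_{\mathrm{pen}}\max_{S\in\mathcal C}\mathbb E\Phi_S=\sup_{S\overset d=S'}\mathbb E\sum_{j\in S\triangle S'}(\varphi_j+\delta). \tag{14}$$

By stochastic domination, each law on the right extends to an exchange with $\xi_j\ge y_j^\gamma r\log n$. Lemma 1(b) then gives
$$\varphi_j+\delta\le(1-\delta)\Big\{\Gamma\Big(\frac{\xi_j}{r'\log n}\Big)-1\Big\}.$$
So (14) is at most $\sup_\pi V_\pi(r')$. We can therefore choose a penalty with $\max_S\mathbb E\Phi_S\le v$, and then $\mathbb E\Delta\le v/\delta$.

**Tail bound.** We use the following inequality [7, Theorem 6.10]. A convex, 1-Lipschitz function of independent $[0,1]$-valued variables exceeds its mean by more than $u$ with probability at most $e^{-u^2/2}$.

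Restrict the maximum in $\Phi_S$ to sets with $|S\triangle U|\le2t$. The result is a convex, $\sqrt{2t}$-Lipschitz function of $\varphi\in[-1,1]^n$, with mean at most $v$. It is at least $\delta t$ when $t\le\Delta\le2t$. For $t\ge2v/\delta$, it follows that
$$\mathbb P(t\le\Delta\le2t)\le e^{-\delta^2t/64}.$$
Summing over $t,2t,4t,\dots$ proves the claim. ∎

### 4.7 Proof of Theorem 2

**Part (a).** Condition on all magnitudes $|X_j|$ and on the non-null signs. This fixes $\hat S$. Suppose it contains $m$ nonzero nulls, of which $P$ are positive. Then $P$ is binomial with parameters $(m,1/2)$, and $\mathrm{FDP}\le qP/(1+m-P)$. Since $\mathbb E[P/(1+m-P)]=1-2^{-m}$, the FDR is at most $q$.

Now take $\theta\in\Theta(r)$ and the penalty of Proposition 4, with $\alpha=r$. Let $W=\{j\in S:X_j\le0\}$. Its size is a sum of independent indicators with mean at most $sn^{-r}$. We have
$$N_-\le\Delta+|W|,\qquad N_+\ge s-\Delta-|W|.$$
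If $\Delta$ and $|W|$ are both at most $qs/8$, and $qs\ge4$, then $1+N_-\le qs/2\le qN_+$. Therefore
$$\mathrm{FNR}\le\frac{\mathbb E\Delta+\mathbb E|W|}s+\mathbb P(\Delta>qs/8)+\mathbb P(|W|>qs/8).$$
Take the constant in the condition on $q$ large enough. Then Proposition 4 with (8), and a Chernoff bound, make each of the two probabilities at most $n^{-r}$. The first term is bounded by Proposition 4 and (8).

**Part (b).** The bound by $\mathcal R^*(r)$ is immediate. For the other two, fix $S\in\mathcal C$ and $\theta=\mu\mathbf 1_S$. If the nulls include $S^c$ and a subset $U\subseteq S$, then
$$\mathrm{FDP}\ge\frac{|\mathcal I\setminus S|+|\mathcal I\cap U|}{|\mathcal I|\vee1}\ge\frac{|\mathcal I\cap U|}{|S|}. \tag{15}$$

The signal density satisfies $f(x-\mu)\ge f(|x|+\mu)$, with equality for $x\le0$. It is thus a mixture of a symmetric density, with weight $2\Psi(\mu)$, and a density on $(0,\infty)$. Draw the mixture component independently for each $j\in S$, and declare $j$ null if the component is the symmetric one. Given these labels, the FDR is at most $q$. The unconditional law of $X$ is unchanged, and every index in $W$ is null. By (15), $q\ge\mathbb E|\mathcal I\cap W|/|S|$. In the original problem, $\mathrm{FNR}\ge\mathbb E|W\setminus\mathcal I|/|S|$. Adding gives $q+\mathrm{FNR}\ge\Psi(\mu)$.

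Next, replace one signal $j$ by a null with density $\frac12\{f(x-\mu)+f(x+\mu)\}$. The new joint density is at least half the original one. By (15), $q\ge\mathbb P_\theta(j\in\mathcal I)/(4s)$. Averaging over $j\in S$ gives $4sq\ge1-\mathrm{FNR}$, and so $q+\mathrm{FNR}\ge1/(4s)$. ∎

### 4.8 Proof of Corollary 1

For (a), apply Theorem 1 with $\alpha>\kappa(r)$, and let $r_\pm$ tend to $r$.

For (b), first let $r<r_+<\beta_*$. Then $K^*(r_+)\ge K(0,r_+)$, which is not $o(s)$, so the risk does not vanish. Next let $\beta_*<b_0<r_-<r$. In the supremum defining $K^*(r_-)$, the terms with $b\ge b_0$ are at most $K(0,b_0)=o(s)$. By (4), the others are at most $6sn^{-D_\gamma(b_0,r_-)}=o(s)$. ∎

## 5 Discussion

We have shown that the optimal rate of structured multiple testing separates into a combinatorial quantity and the ROC curve of one observation. The comparison with deterministic thresholds in [23] thus has a counterpart for every structure. The best procedure need not use a threshold, but a single threshold describes the obstruction that it faces. Distribution-free validity adds exactly two limits on the exponent, one from negative signal observations and one from the number of signals.

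### Future work

Our results concern the combined risk. They do not give the full tradeoff when the FDR and FNR have different exponents, and they do not resolve logarithmic factors. The proof uses strict concavity of $\Gamma$, so it leaves open the Laplace case $\gamma=1$. It also leaves open signal levels $r_n\to0$. Finally, the linear program defining $K$ and the search in (5) have exponential size in general. It would be valuable to know for which structures the optimal rate is attainable in polynomial time.

## Appendix A. Proofs of Lemmas 1–4

### A.1 Proof of Lemma 1

The derivative
$$\Gamma'(x)=1+\operatorname{sgn}(1-x)\,|x^{-1/\gamma}-1|^{\gamma-1}$$
is continuous, positive and strictly decreasing on $(0,\infty)$. Part (a) follows from monotonicity and $g(y)+g(1-y)=0$.

The function $x\Gamma'(x)/\Gamma(x)$ is continuous and positive. It tends to $1/\gamma$ at zero and to $1-1/\gamma$ at infinity. It therefore has a positive infimum $c_\gamma$, and integration gives (b).

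For (c), the tangent at $w$ lies above the graph at $(x+w)/2$. Thus
$$\Gamma(w)+\Gamma'(w)(x-w)-\Gamma(x)\ge2\Gamma\Big(\frac{x+w}2\Big)-\Gamma(x)-\Gamma(w).$$
The right side is nonnegative. By strict concavity and compactness, it is bounded away from zero on $\{(x,w)\in[0,1]^2:|x-w|\ge\epsilon\}$. ∎

### A.2 Proof of Lemma 2

Subadditivity and concavity of entropy give $H(A)\le k\log(en/k)$, where $k=\mathbb E|A|$. This function increases on $[0,n]$, which proves (a).

Write $p(U\mid Y)=\mathbb P(A=U\mid Y)$. Part (b) follows from $p(U\mid Y)\le e^{-t|U|}$.

For (c), exponential domination gives $\mathbb Ee^{\omega|Z_j|^\gamma/\gamma}\le(1-\omega)^{-1}$. Hence
$$\mathbb E\Big[p(A\mid Y)\prod_{j\in A}(1-\omega)e^{\omega|Z_j|^\gamma/\gamma}\Big]\le\mathbb E\sum_Up(U\mid Y)\prod_{j\in U}(1-\omega)e^{\omega|Z_j|^\gamma/\gamma}\le1.$$
Take logarithms and apply Jensen's inequality. ∎

### A.3 Proof of Lemma 3

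Condition on $Y$. Among the finitely many maps $A\mapsto A^\circ\subseteq A$, choose one that minimizes $H(A^\circ)-t\,\mathbb E|A^\circ|$. Comparison with $A^\circ\equiv\emptyset$ proves the entropy bound.

Fix $U_0$ with $p_0=\mathbb P(A^\circ=U_0)>0$. Fix a nonempty $U$ with
$$p=\mathbb P(A\setminus A^\circ\supseteq U\mid A^\circ=U_0)>0.$$
On the event $\{A^\circ=U_0,\ A\setminus A^\circ\supseteq U\}$, replace $A^\circ$ by $U_0\cup U$. The expected size grows by $p_0p|U|$. The new set is determined by the old one and the indicator of this event, so the entropy grows by at most $p_0p\log(e/p)$. Minimality forces $\log(e/p)\ge t|U|$. Thus $p\le e^{1-t|U|}\le e^{(1-t)|U|}$. ∎

### A.4 Proof of Lemma 4

**One layer.** Let $A$ be $p$-spread, and let $p<p'<1$. Let $W$ contain each index independently with probability $p'$. We construct $A'$, with the law of $A$, such that
$$\mathbb E|A'\setminus W|\le\frac{\log2}{\log(p'/p)}\,\mathbb E|A|. \tag{16}$$

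Take $A$ and $W$ independent. Draw $A'$ from the conditional law of $A$ given $O:=A\cup W$. Then $A'\subseteq O$, so $A'\setminus W\subseteq A\cap A'$.

Let $\nu$ be the law of $A$, and let $P_0$ be the law of $W$. Given $A=U$, the set $O$ has density $\ell_U(O)=(p')^{-|U|}\mathbf 1\{U\subseteq O\}$ with respect to $P_0$. Put $\ell=\sum_U\nu(U)\ell_U$. The triple $(A,A',O)$ has mass function
$$\nu(A)\nu(A')\,\ell_A(O)\ell_{A'}(O)\,P_0(O)/\ell(O).$$
Since $\mathbb E_{P_0}[\ell_U\ell_{U'}]=(p')^{-|U\cap U'|}$,
$$\mathbb E\big[\ell(O)(p'/p)^{|A\cap A'|}2^{-|A'|}\big]=\sum_{U'}\nu(U')2^{-|U'|}\,\mathbb E\,p^{-|A\cap U'|}\le1.$$
The last step uses
$$\mathbb E\,p^{-|A\cap U'|}\le\sum_{U\subseteq U'}p^{-|U|}\mathbb P(A\supseteq U)\le2^{|U'|}.$$
Now $\mathbb E\log\ell(O)$ is a relative entropy, and so is nonnegative. Jensen's inequality gives (16).

**Several layers.** Put $t_i=u_iL-\sqrt L$. Generate $S$, and then generate pairs $(M_i,W_i)$ in order. If $t_i\le0$, draw $M_i$ from its conditional law and set $W_i=\emptyset$. Otherwise, use the coupling (16) for the conditional law of $M_i$ given $(S,M_1,\dots,M_{i-1})$, with
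$$p=e^{1-u_iL},\qquad p'=e^{-t_i}/m.$$
Here $\log(p'/p)=\sqrt L-1-\log m$. The construction preserves the joint law of $(S,M_1,\dots,M_m)$. The conditional law of $W_i$ does not depend on the past, so $S,W_1,\dots,W_m$ are independent.

Let $\tilde\xi_j=\max\{t_i:j\in W_i\}$, with $\max\emptyset=0$. These variables are i.i.d. and independent of $S$. A union bound gives $\mathbb P(\tilde\xi_j\ge t)\le e^{-t}$. Using independent randomization, increase each $\tilde\xi_j$ to a standard exponential $\xi_j$. If $j\in M_i$ and $\xi_j<t_i$, then $j\notin W_i$. The claim follows from (16). ∎

## Appendix B. Proof of Corollary 2

By Corollary 1(a), it suffices to compute the exponent of $K^*(r)$. All relevant pairs have $a\le b$, with $b$ bounded away from zero. In particular, $n^{-b}<1/2$. We repeatedly use one consequence: no value of $T$ can force at least one of two specified indices to lie in $S\triangle T$.

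**Groups.** Write $m=\lceil N^{1-\beta}\rceil$. By the observation above, $T$ is a union of groups. The expected number of groups in $S\setminus T$ is at most
$$k_0:=\min\{mn^{-da},\,Nn^{-db}\}.$$
The expected number $y$ of groups in $T\setminus S$ satisfies $y\le(m+y)n^{-db}$, so $y\le2k_0$. Thus $K(a,b)\le3dk_0$.

Conversely, take $S$ uniform and delete $k=\lfloor k_0/2\rfloor$ of its groups at random. The deleted set is $(k/m)^{1/d}$-spread given $S$, and $(2k/N)^{1/d}$-spread given $T$. So $K(a,b)\ge dk$. Along $a=D_\gamma(b,r)$, the two terms in $k_0$ balance when $da=db-\beta$. Their common exponent, after division by $s$, is $\kappa_*(\beta,dr)$. The assumption $\kappa_*<1-\beta$ ensures that $k\to\infty$.

**Hierarchies.** The set $T$ contains the root and the parent of each of its other nodes. A node of $S$ lying $i$ levels below its nearest ancestor in $T$ forces a path of $i$ nodes into $S\triangle T$. There are at most $|T|N^i$ candidates for this node. If $Nn^{-b}\le1/2$, then
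$$\mathbb E|S\setminus T|\le\mathbb E|T|\sum_{i\ge1}(Nn^{-b})^i\le8sNn^{-b}.$$
With (4), this gives $K(a,b)\le Cs\min\{n^{-a},Nn^{-b}\}$ in all cases.

For the converse, fix a rooted subtree of $\lceil s/2\rceil$ nodes of depth less than $d$. This is possible because $\beta>1/d$. It has at least $(N-1)s/2$ children outside it, and any $\lfloor s/2\rfloor$ of them complete a member of $\mathcal C$. The deletion construction above, with groups of size one, matches the upper bound whenever that bound diverges. Since $N\asymp n^{1/d}$, the exponent is $\kappa_*(1/d,r)$.

**Matchings.** Put $\bar a=da$ and $\bar b=db$, so that the curve is $\sqrt{\bar a}+\sqrt{\bar b}=\sqrt{dr}$. We prove three bounds.

*(i) If $\bar b<(d-1)(1-\bar a)$, then $K(a,b)\ge\lfloor N^{1-\bar a}\rfloor$ for large $N$.* Take $S$ uniform and delete $k=\lfloor N^{1-\bar a}\rfloor$ random cells. The deleted set is $(k/N)$-spread given $S$. Given $T$, it is uniform among $(k!)^{d-1}$ completions. It is then $(e/k)^{d-1}$-spread, because $k!/(k-j)!\ge(k/e)^j$.

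*(ii) If $\bar b\ge(d-1)(1-\bar a)_++\eta$ for a fixed $\eta>0$, then $K(a,b)\le CN^{2-4\bar b}$.* Since $\bar b\ge\bar a$, the hypothesis implies
$$2\bar b\ge1+(d-2)(1-\bar a)_++\eta. \tag{17}$$
The set $T$ is a partial matching. Put $u=N-|T|$ and $v=|T\setminus S|$, so that $|S\setminus T|=u+v$. Let $y=\lceil N^{(1-\bar a)_++\eta/(2d)}\rceil$. The spread condition given $S$ yields
$$\mathbb P(u+v\ge y)\le(eN^{1-\bar a}/y)^y,$$
which is smaller than every power of $1/N$.

Given $T$, there are at most $\binom Nv((u+v)!)^{d-1}$ choices of $S$ for each value of $v$. Each has conditional probability at most $N^{-\bar b(u+2v)}$. When $u+v\le y$, their total probability is at most
$$(y^{d-1}N^{-\bar b})^u\,(y^{d-2}N^{1-2\bar b})^v\le N^{-\eta(u+v)/2},$$
by the hypothesis and (17). If $u\ge1$, these bounds sum to at most $1/2$. Hence $\mathbb P(u\ge1)\le2\mathbb P(u+v>y)$, which is negligible.

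If $u=0$, then $v=1$ is impossible. Each fixed $v\ge2$ has probability $O(N^{(1-2\bar b)v})$. Values of $v$ above a large constant are covered by the last display. Summing proves (ii).

*(iii) If $r>1$, then $K(r/4,r/4)\ge N^{2-dr}$.* Take $S$ uniform. With probability $\binom N2N^{-dr}$, form $T$ by swapping the first coordinates of two random cells. Otherwise, set $T=S$. The pair is exchangeable. Given $S$, a specified cell lies in $S\triangle T$ with probability at most $N^{1-dr}\le N^{-dr/4}$. Two or more specified cells determine the swap, and so have probability at most $N^{-dr}$. Since a swap changes four cells, this is an $(r/4,r/4)$-pair of the stated size.

To conclude, note that $\sqrt x+\sqrt{(d-1)(1-x)}$ increases on $[0,1/d]$ from $\sqrt{d-1}$ to its maximum $\sqrt d$. For $1-1/d<r<1$, it first reaches $\sqrt{dr}$ at the value $\kappa$ in the statement. Points of the curve with $\bar a$ slightly above $\kappa$ satisfy (i). For any fixed $\eta'>0$, points with $\bar a\le\kappa-\eta'$ satisfy (ii) uniformly and contribute $O(1)$. All other points contribute at most $6N^{1-\kappa+\eta'}$, by (4). Thus $K^*(r)=N^{1-\kappa+o(1)}$.

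For $r>1$, the whole curve satisfies (ii), and $\bar b\ge dr/4$. Together with (iii), this gives $K^*(r)\asymp N^{2-dr}$. Dividing by $s=N$ completes the proof. ∎

## References

1. K. Abraham, I. Castillo and É. Roquain. Sharp multiple testing boundary for sparse sequences. *Ann. Statist.*, 2024. arXiv:2109.13601.
2. L. Addario-Berry, N. Broutin, L. Devroye and G. Lugosi. On combinatorial testing problems. *Ann. Statist.*, 2010.
3. R. Alweiss, S. Lovett, K. Wu and J. Zhang. Improved bounds for the sunflower lemma. *Ann. of Math.*, 2021.
4. E. Arias-Castro and S. Chen. Distribution-free multiple testing. *Electron. J. Stat.*, 2017.
5. R. F. Barber and E. J. Candès. Controlling the false discovery rate via knockoffs. *Ann. Statist.*, 2015.
6. Y. Benjamini and Y. Hochberg. Controlling the false discovery rate: a practical and powerful approach to multiple testing. *J. R. Stat. Soc. B*, 1995.
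7. S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
8. C. Butucea, M. Ndaoud, N. Stepanova and A. Tsybakov. Variable selection with Hamming loss. *Ann. Statist.*, 2018.
9. O. E. Dai, D. Cullina and N. Kiyavash. Gaussian database alignment and Gaussian planted matching. arXiv:2307.02459.
10. K. Frankston, J. Kahn, B. Narayanan and J. Park. Thresholds versus fractional expectation-thresholds. *Ann. of Math.*, 2021.
11. M. Göös, T. Pitassi and T. Watson. Query-to-communication lifting for BPP. *FOCS*, 2017.
12. Z. Hou and J. Liu. Recovery thresholds for hidden weighted sparse graphs. arXiv:2606.14335.
13. W. Huleihel. Recovery of planted subgraphs. arXiv:2607.00897.
14. A. Krishnamurthy. Minimax structured normal means inference. *ISIT*, 2016.
15. A. Kupavskii and D. Zakharov. Spread approximations for forbidden intersections problems. *Adv. Math.*, 2024.
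16. D. Z. Lee, F. Pernice, A. Rajaraman and I. Zadik. The fundamental limits of recovering planted subgraphs. arXiv:2503.15723.
17. L. Lei and W. Fithian. AdaPT: an interactive procedure for multiple testing with side information. *J. R. Stat. Soc. B*, 2018.
18. L. Lei, A. Ramdas and W. Fithian. STAR: a general interactive framework for FDR control under structural constraints. arXiv:1710.02776.
19. A. Li and R. F. Barber. Multiple testing with the structure adaptive Benjamini–Hochberg algorithm. arXiv:1606.07926.
20. E. Mossel, J. Niles-Weed, N. Sun and I. Zadik. A second moment proof of the spread lemma. arXiv:2209.11347.
21. Y. Nie and Y. Wu. Large-scale multiple testing: fundamental limits of false discovery rate control and compound oracle. arXiv:2302.06809.
22. M. Rabinovich, M. I. Jordan and M. J. Wainwright. Lower bounds in multiple testing: a framework based on derandomized proxies. arXiv:2005.03725.
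23. M. Rabinovich, A. Ramdas, M. I. Jordan and M. J. Wainwright. Optimal rates and tradeoffs in multiple testing. arXiv:1705.05391.
24. A. Ramdas, R. F. Barber, M. J. Wainwright and M. I. Jordan. A unified treatment of multiple testing with prior knowledge using the p-filter. arXiv:1703.06222.
25. M. Talagrand. Are many small sets explicitly small? *STOC*, 2010.
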